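# On the strong law for the bootstrap mean under limited independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bootstrap samples, of a size $m(n)$ that is regularly varying with positive index, are drawn by means of one sequence of $k$-wise independent uniform random numbers. For independent, identically distributed, integrable data we find the necessary and sufficient condition under which the strong law holds for all such sequences. When $m(n)=n$ and $k\ge3$, it is $E|X|^{k/(k-1)}<\infty$. When $k=2$, the resample size needed to cover all distributions with finite variance is of order $n\log\log n$. If the data may be any pairwise independent sequence with a given bounded, non-degenerate distribution, the exact condition is $\sum m(n)^{-\lfloor k/2\rfloor}<\infty$. The case $k=2$ shows how far the second-moment approach of Csörgő (1992) can be taken.

*AMS Subject Classifications:* Primary 60F15; Secondary 62G09.

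*Keywords:* Bootstrap mean, strong law, $k$-wise independence, counterexamples.

## 1. Results and discussion

Let $X,X_1,X_2,\dots$ be identically distributed, with distribution function $F$ and $E|X|<\infty$. Fix an integer $k\ge2$ and put $h=\lfloor k/2\rfloor$. Let $\mathcal U_k$ be the class of sequences $U=(U_1,U_2,\dots)$ of Uniform$(0,1)$ variables such that any $k$ terms are independent and the whole sequence is independent of the data. Following Csörgő (1992), write the bootstrap mean as

$$\mu_n=\frac1{m(n)}\sum_{i=1}^{m(n)}X_{\lceil nU_i\rceil}=\sum_{j=1}^n w_n(j)X_j, \tag{1.1}$$

where $w_n(j)$ is the proportion of $U_1,\dots,U_{m(n)}$ in $((j-1)/n,j/n]$. *Throughout, the integer sequence $m(n)$ is regularly varying with index $\beta>0$.* The question is whether

$$\mu_n\to E(X)\quad\text{almost surely.} \tag{1.2}$$

Independent $U_i$ give Efron's bootstrap, for which the first strong laws are due to Athreya (1983). Csörgő (1992) adapted the proof of Etemadi (1981). He stated (1.2) for $m(n)$ of order $n^{1-\delta}$ when $E|X|^{1+\delta}<\infty$, $0\le\delta<1$. For $E(X^2)<\infty$ he stated it for slowly varying sizes $l(n)$ with $\sum 1/(nl(n))<\infty$. He conjectured that these rates are nearly necessary.

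That proof loses a factor of order $n$: the series after his (2.7) runs over all $n$, whereas his (2.2) controls only a geometric subsequence. It is not new that the stated rates need revision. Arenal-Gutiérrez, Matrán and Cuesta-Albertos (1996) re-examined them, proved (1.2) for Efron's bootstrap when $E|X|^p<\infty$ and $m(n)/(n^{1/p}\log n)\to\infty$, and gave examples showing near optimality. Csörgő and Wu (2000) obtained further sufficient conditions, as well as necessary ones; see also Csörgő and Rosalsky (2003).

These later results use fully independent draws. The distinctive feature of the 1992 argument is that it needs only pairwise independence, of the data and of the $U_i$ alike. We determine which resample sizes work in that generality, and what is gained as $k$ increases.

Say that the strong law is *guaranteed for independent data* if (1.2) holds for every $U\in\mathcal U_k$ when the $X_j$ are independent. It is *guaranteed for pairwise independent data* if (1.2) holds for every $U\in\mathcal U_k$ and every pairwise independent sequence with marginal distribution $F$. Introduce

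$$b(n)=n^{1-1/k}\max\{1,m(n)/n\}^{h/k},\qquad D(n)=\sup_{0<s\le1}s^k\min\big\{1,\;nP\{|X|>sb(n)\}\big\}.$$

**Theorem 1.** *The strong law is guaranteed for independent data if and only if*

$$\sum_{n=1}^\infty P\{|X|>m(n)\}<\infty \tag{1.3}$$

*and*

$$\sum_{r=1}^\infty D(2^r)<\infty. \tag{1.4}$$

*Condition (1.4) implies*

$$\sum_{n=1}^\infty P\{|X|>b(n)\}<\infty, \tag{1.5}$$

*and the two are equivalent if $k\ge3$ or $\beta>1$.*

**Theorem 2.** *If $F$ is non-degenerate and the strong law is guaranteed for pairwise independent data, then*

$$\sum_{n=1}^\infty m(n)^{-h}<\infty. \tag{1.6}$$

*Conversely, (1.6) and $E(X^{2h})<\infty$ guarantee it for pairwise independent data.*

For the naive bootstrap this leads to the following classification.

**Theorem 3.** *Let $m(n)=n$.*

(i) *For independent data with $k\ge3$, and for pairwise independent data with $k\ge4$, the strong law is guaranteed if and only if $E|X|^{k/(k-1)}<\infty$.*

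(ii) *For pairwise independent data with $k=2$ or $3$, it is guaranteed only if $F$ is degenerate.*

(iii) *For independent data with $k=2$, the condition $E(X^2)<\infty$ is necessary and $E(X^2\log\log(3+|X|))<\infty$ is sufficient. If $f\ge1$ is non-decreasing and $f(x)=o(\log\log x)$, then $E(X^2f(|X|))<\infty$ is not sufficient.*

Under pairwise independent resampling, moments and resample size trade off as follows.

**Corollary.** *Let $k=2$, and consider the assertion that the strong law is guaranteed for every $F$ with $E|X|^p<\infty$.*

(i) *For $1\le p<2$ and either kind of data, it holds if and only if $\liminf m(n)/n^{2/p}>0$.*

(ii) *For $p\ge2$ and pairwise independent data, it holds if and only if $\sum1/m(n)<\infty$.*

(iii) *For $p>2$ and independent data, it holds if and only if $\liminf m(n)/n^{1/p}>0$.*

(iv) *For $p=2$ and independent data, it holds if $\liminf m(n)/(n\log\log n)>0$ and fails if $m(n)=o(n\log\log n)$.*

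Parts (i) and (ii) give the best rates that any argument from Csörgő's working hypotheses can reach. His $n^{1-\delta}$ must become $n^{2/(1+\delta)}$. His series $\sum1/(nl(n))$ is exactly the right one, but for the size $m(n)=nl(n)$.

For bounded independent data, Theorem 1 allows every $\beta>0$, already when $k=2$. Theorem 2 therefore shows that, for each $k$, pairwise independent data are strictly harder to bootstrap than independent data, although Etemadi's theorem does not distinguish the two. In particular, the naive bootstrap mean of pairwise independent coin tosses can violate the strong law under three-wise independent resampling.

Condition (1.3) is the familiar relation between moments and resample size for Efron's bootstrap. The cost of limited independence lies in (1.4) and (1.6), and the constructions proving their necessity are our main contribution. Conjugate exponents like those in Theorem 3(i) occur in sufficient conditions of Cuzick (1995), for deterministic weights, and of Chen, Zhang and Sung (2019), for negatively orthant dependent weights; see also Spencer and Miller (2022). We assume no negative dependence. We do not treat slowly varying $m(n)$. For pairwise independent data with $E(X^{2h})=\infty$ and general $m(n)$, we do not obtain a criterion for an individual $F$.

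Both constructions exploit the reuse of one sequence $U$ in (1.1): as $n$ grows, the points $nU_i$ slide across the data. For Theorem 1 we hide a tight cluster among the $U_i$, which must eventually pass over a large observation. For Theorem 2 we write a shift-register sequence (Golomb, 1967) on a logarithmic scale into both the data and the $U_i$, with independent phases. Changing $n$ shifts one copy against the other until they agree.

Some ingredients have precedents. Lemma 1 below is a version of the discrete moment problem studied by Prékopa (1988), Benjamini, Gurel-Gurevich and Peled (2012), and Peled, Yadin and Yehudayoff (2011). The exponent $\lfloor k/2\rfloor$ and the special node at zero for odd $k$ are known from that work. Lemma 2 extends the fact that $k$-wise independent hashing of $N$ keys into $N$ cells can produce a load of order $N^{1/k}$ (Knudsen and Stöckel, 2015). The coding construction of $k$-wise independent variables used for Theorem 2 is that of Alon, Babai and Itai (1986).

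## 2. Proofs

The letter $N$ always denotes a power of 2, and $\sum_N$ is a sum over such powers. Positive constants $c,C$ do not depend on $n$ or $N$, and in the two lemmas they depend only on $k$. We write $x\wedge y=\min(x,y)$.

If $a(\cdot)$ is regularly varying with positive index, then $a(n)/a(N)$ is bounded away from zero and infinity whenever $n/N$ is, and $a(2^r)$ eventually grows geometrically. Hence, for each $\varepsilon>0$,

$$\sum_nP\{|X|>a(n)\}<\infty\iff\sum_NNP\{|X|>\varepsilon a(N)\}<\infty. \tag{2.1}$$

This applies to $m(n)$, $n\wedge m(n)$ and $b(n)$. With $\varphi(\lambda)=\lambda^k\wedge\lambda^{k-h}$, the definition of $b$ reads

$$\frac{N\varphi(m(N)/N)}{m(N)^k}=\frac1{b(N)^k}. \tag{2.2}$$

A variable $T$ with values in $\{0,\dots,q\}$ is *of type $(q,\lambda)$* if its first $k$ moments are those of the Binomial$(q,\lambda/q)$ law. For $U\in\mathcal U_k$, the number of $U_1,\dots,U_q$ in a set of measure $\lambda/q$ is of this type.

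**Lemma 1.** (a) *If $T$ is of type $(q,\lambda)$, then $E\big(T^kI\{T\ge2(\lambda+k)\}\big)\le C\varphi(\lambda)$.*

(b) *Put $K=4(k+2)$. If $t$ is an integer and $K(1+\lambda)\le t\le q$, then some $T$ of type $(q,\lambda)$ satisfies $P\{T\ge t\}\ge c\varphi(\lambda)/t^k$.*

**Proof.** (a) Consider $T(T-1)\cdots(T-k+1)$ if $\lambda\le1$, and $T^{k-2h}(T-\lambda)^{2h}$ if $\lambda>1$. Each is non-negative, is at least $(T/2)^k$ when $T\ge2(\lambda+k)$, and has the same expectation as under the binomial law. In the first case that expectation is at most $\lambda^k$. In the second it is at most $C\lambda^{k-h}$, by the Cauchy–Schwarz inequality and the usual bounds for binomial central moments.

(b) For integers $0\le x_0<\dots<x_k\le t/2$, Lagrange interpolation shows that the signed measure

$$\nu=\delta_t-\sum_{i=0}^k\Lambda_i\delta_{x_i},\qquad \Lambda_i=\prod_{j\ne i}\frac{t-x_j}{x_i-x_j},$$

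annihilates polynomials of degree at most $k$. We add $c\varphi(\lambda)t^{-k}$ times an average of such measures to the binomial law. Only non-negativity needs checking.

If $\lambda\le1$, take $x_i=i$. Then $|\Lambda_i|\le t^k$, and each of $0,\dots,k$ has binomial mass at least $c\lambda^k$.

If $\lambda>1$, let $d=\lceil\sqrt\lambda\,\rceil$ and take $x_i=\lceil\lambda\rceil+a+id$, except that $x_0=0$ when $k$ is odd. Average over $a=0,\dots,d-1$. For odd $k$ we have $\Lambda_0<0$, so no mass is removed at zero. The non-zero nodes are distinct as $(a,i)$ varies. At these nodes $|\Lambda_i|\le t^k/d^k$ for even $k$, and $|\Lambda_i|\le t^k/(\lambda d^{k-1})$ for odd $k$. Thus the averaged measure has negative mass at most $t^k/(d\varphi(\lambda))$ at any node.

Each non-zero node has binomial mass at least $c/d$. Indeed, the mode has such mass by Chebyshev's inequality, the node is within $Cd$ steps of the mode, and along these steps the ratio of the masses at $x$ and $x+1$ is

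$$\frac{x+1}{\lambda}\cdot\frac{q-\lambda}{q-x}\le1+\frac Cd .$$

A sufficiently small $c$ therefore works in both cases. $\square$

**Lemma 2.** *Let $N\ge2$, let $\lambda=q/N$, and let $t$ be an integer with $2K(1+\lambda)\le t\le q/4$. There are $q$ uniform variables, any $k$ of them independent, such that with probability at least*

$$c\min\{1,N\varphi(\lambda)/t^k\}$$

*some cell $((l-1)/N,l/N]$ with $l>N/2$ contains at least $t$ of them.*

**Proof.** Choose the cell counts $T_N,T_{N-1},\dots,T_1$ in this order, and put $R_l=q-\sum_{j>l}T_j$. Given the earlier counts, let $T_l$ be Binomial$(R_l,1/l)$, unless $l>N/2$ and $R_l\ge q/4$. In that case use the law of type $(R_l,R_l/l)$ from Lemma 1(b). Since then $\lambda/4\le R_l/l\le2\lambda$, the conditional probability of $T_l\ge t$ is at least $\pi=c\varphi(\lambda)/t^k$.

All mixed moments of total degree at most $k$ are those of the uniform multinomial law. To see this, integrate out $T_1,T_2,\dots$ in turn. For $a\le k$, the conditional $a$th moment of $T_l$ is the same polynomial in $R_l$, of degree at most $a$, as in the binomial case. Since $R_l$ is affine in the earlier counts, the total degree never rises.

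Now assign the $q$ labels to cells uniformly at random, subject to the counts, and place the points independently and uniformly in their cells. The probability that $k$ given labels receive prescribed cells is a mixed factorial moment of degree $k$ divided by $q(q-1)\cdots(q-k+1)$. It therefore equals $N^{-k}$, which proves uniformity and $k$-wise independence.

Let $\theta$ be the probability in the lemma. As $E(q-R_{N/2})=q/2$, Markov's inequality gives $P\{R_{N/2}\ge q/4\}\ge1/3$. Decomposing according to the first count that reaches $t$, we get $\theta\ge(N\pi/2)(1/3-\theta)$. Hence $\theta\ge\min\{1/6,N\pi/12\}$. $\square$

**Proof of Theorem 1.** Taking $s=1$ and using (2.1) shows that (1.4) implies (1.5). Suppose that $k\ge3$ or $\beta>1$, so that $b(n)^k/n$ has positive index. If $N(x)$ is the least $N$ with $b(N)\ge x$, geometric summation gives $\sum_NN\min\{1,x/b(N)\}^k\le CN(x)$. By Markov's inequality,

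$$\sum_ND(N)\le\sum_NN\,E\min\{1,|X|/b(N)\}^k\le C\,E\,N(|X|),$$

which is finite under (1.5). This proves the last sentence of the theorem.

*Sufficiency.* The hypotheses pass to the positive and negative parts of $X$, so let $X\ge0$. We take $N/2<n\le N$ and set

$$W_N=\max_{N/2<n\le N}\ \max_{j\le n}w_n(j),\qquad M_N=\max_{j\le N}X_j.$$

Let $q=\max_{N/2<n\le N}m(n)$ and $\lambda=q/N$. Let $T_l$ count the points $U_1,\dots,U_q$ in $((l-1)/N,l/N]$. Each cell of length $1/n$ meets at most three of these cells, so $w_n(j)\le CT_l/m(N)$ for the fullest of them. Lemma 1(a) and (2.2) now give

$$E\big(W_N^kI\{W_N>x_N\}\big)\le Cb(N)^{-k},\qquad x_N=\frac{C_0}{N\wedge m(N)}, \tag{2.3}$$

for a large enough constant $C_0$.

For $0<y\le b(N)$, the definition of $D$ gives $P\{M_N>y\}\le D(N)(b(N)/y)^k$. Conditioning on $U$ and using (2.3), we obtain for each $\delta>0$

$$P\{W_NM_N>\delta\}\le P\{M_N>\delta/x_N\}+P\{M_N>b(N)\}+C\delta^{-k}D(N).$$

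The right side is summable over $N$ by (1.3), (1.4), (2.1) and $E(X)<\infty$. Also $b(N)\ge N^{1/2}$. Thus, with $\gamma=\frac12\min\{\beta,\frac12\}$, the Borel–Cantelli lemma yields, almost surely,

$$W_NM_N\to0,\qquad W_N\le N^{-\gamma}\ \text{ for all large }N. \tag{2.4}$$

Put $Y_j=X_jI\{X_j\le N^{\gamma/4}\}$ and $Z_j=X_j-Y_j$, suppressing their dependence on $N$. When $W_N\le N^{-\gamma}$, Hoeffding's inequality gives

$$P\Big\{\Big|\sum_jw_n(j)(Y_j-EY_j)\Big|>\varepsilon\ \Big|\ U\Big\}\le2\exp(-2\varepsilon^2N^{\gamma/2}).$$

This is summable over all $n$, so $\sum_jw_n(j)Y_j\to E(X)$ almost surely.

For the $Z_j$, let $v_n(j)=w_n(j)I\{w_n(j)>A/N\}$, where $A$ is a large constant. The other weights contribute at most $AN^{-1}\sum_{j\le N}Z_j$, which tends to zero by the ordinary strong law. We claim that for some $\eta>0$, almost surely,

$$E(Z_1)\sum_jv_n(j)\le N^{-\eta}\quad\text{for all large }n. \tag{2.5}$$

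If $\beta\le1$, then $b$ has index $1-1/k$, and (1.5) implies $E(X^p)<\infty$ for some $p>1$. Hence $E(Z_1)\le CN^{-(p-1)\gamma/4}$, which gives (2.5).

If $\beta>1$, then $\lambda$ grows at least like a positive power of $N$. Choose $A$ so that $w_n(j)>A/N$ forces $T_l\ge2(\lambda+k)$ in the fullest cell used above. Each $l$ serves at most two values of $j$, so Lemma 1(a) gives

$$E\max_{N/2<n\le N}\sum_jv_n(j)\le\frac C{m(N)}\sum_{l=1}^NE\big(T_lI\{T_l\ge2(\lambda+k)\}\big)\le C\lambda^{-h}.$$

Now (2.5) follows from Markov's inequality and the Borel–Cantelli lemma.

Independent variables $\xi_j\in[0,\delta]$ with $\sum E\xi_j\le\theta$ satisfy the Chernoff bound $P\{\sum\xi_j\ge\varepsilon\}\le(e\theta/\varepsilon)^{\varepsilon/\delta}$. Apply it, given $U$, to

$$\xi_j=v_n(j)Z_jI\{v_n(j)Z_j\le\delta\},\qquad\delta=\varepsilon\eta/2.$$

By (2.5) the bound is $O(n^{-2})$. By (2.4) all the indicators equal one for large $n$. Thus $\sum_jv_n(j)Z_j\to0$ almost surely, and (1.2) follows.

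*Necessity.* Suppose that (1.2) holds for a given $U$. Let $\tilde X_j=X_j-X_j'$, where $(X_j')$ is a copy of the data independent of everything else. Then $\sum_jw_n(j)\tilde X_j\to0$ almost surely. Given $U$ and all the $|\tilde X_j|$, this is a sum with independent symmetric signs. With conditional probability at least $1/2$, its modulus is at least that of its largest term. Consequently

$$\max_{j\le n}w_n(j)|\tilde X_j|\to0\quad\text{almost surely.} \tag{2.6}$$

We shall use that $P\{|\tilde X_1|>y/2\}\ge\frac12P\{|X|>y\}$ for large $y$, and that

$$\lceil nu\rceil=j\quad\text{when } 0<u\le1\text{ and }n=\lfloor j/u\rfloor. \tag{2.7}$$

With $u=U_1$, (2.7) gives $w_n(j)\ge1/m(n)\sim U_1^\beta/m(j)$. So (2.6) implies $\tilde X_j/m(j)\to0$ almost surely, and (1.3) follows from the Borel–Cantelli lemma and (2.1).

Assume now that (1.3) holds and (1.4) fails. We construct $U\in\mathcal U_k$ violating (2.6). Choose $0<y_N\le b(N)$ with

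$$d_N:=(y_N/b(N))^k\min\{1,NP\{|X|>y_N\}\}\ge D(N)/2.$$

Let $A$ be a large constant. The $d_N$ with $y_N<A$ have a finite sum. So do those with $y_N>(N\wedge m(N))/A$, by (1.3), integrability and (2.1). Discard both kinds of $N$.

Put $q_N=\lfloor m(N)/4\rfloor$. Of the remaining $N=2^r$, keep only those with $r$ large and in a suitable residue class to a large modulus. In this way we retain $\sum d_N=\infty$, make the blocks of labels $(q_N,2q_N]$ disjoint, and have $2q_N\le m(n)$ for $N\le n\le4N$.

On the block belonging to $N$, define the $U_i$ by Lemma 2 with $q=q_N$ and $t=\lceil m(N)/y_N\rceil$. Its hypotheses hold when $A$ is large. Take the blocks and all remaining $U_i$ to be independent, so that $U\in\mathcal U_k$. By (2.2), the block contains a cluster as in Lemma 2 with probability at least $c(y_N/b(N))^k$.

Consider the event that this cluster is present and that $|\tilde X_j|>y_N/2$ for some $j\in(N,2N]$. These events are independent and have probabilities at least $cd_N$, so infinitely many occur almost surely.

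On such an event, $j/u$ varies by at most $4j/N\le8$ as $u$ ranges over the cell of the cluster. Hence $\lfloor j/u\rfloor$ takes at most nine values, all in $(N,4N]$. By (2.7), one of these values $n$ has $w_n(j)\ge t/(9m(n))\ge c/y_N$. Thus $w_n(j)|\tilde X_j|\ge c/2$, and (2.6) fails. $\square$

**Proof of Theorem 2.** Given the data, the variables $X_{\lceil nU_i\rceil}$ are $2h$-wise independent with mean $\bar X_n=n^{-1}\sum_{j\le n}X_j$. The central moment of order $2h$ of their average is therefore the same as under full independence, whence

$$E(\mu_n-\bar X_n)^{2h}\le Cm(n)^{-h}E(X^{2h}).$$

Together with Etemadi's theorem, this proves sufficiency.

For necessity, suppose that (1.6) fails. We construct pairwise independent fair signs $\sigma_j$, and a sequence $U\in\mathcal U_k$ independent of them, such that

$$\limsup_{n\to\infty}\Big|\sum_jw_n(j)\sigma_j\Big|\ge\frac1{400}\quad\text{almost surely.} \tag{2.8}$$

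This is enough. Indeed, put $X_j=F^{-1}((1+\sigma_jV_j)/2)$, with new independent uniform variables $V_j$. The $X_j$ are pairwise independent with distribution $F$, and $E(X_j\mid\sigma)=E(X)+\kappa\sigma_j$, where $\kappa>0$ by non-degeneracy. Given $U$ and $\sigma$, the $\mu_n$ are convex combinations of variables having one of two integrable laws, so they are uniformly integrable. Thus (1.2) would force their conditional means to converge to $E(X)$, contrary to (2.8).

*The stages.* Write $B=(N/8,N/4]\cap\mathbb Z$ and $N'=N/2^J$. Fix $J$ so that, for large $N$,

$$1000\,m(N')\le m(n)\le m(N),\qquad n\in B. \tag{2.9}$$

Restrict $N=2^r$ to large $r$ in a residue class modulo $J$ along which

$$\sum\min\{1,N/m(N)^h\}=\infty. \tag{2.10}$$

Stage $N$ defines $\sigma_j$ for $j\in B$ and $U_i$ for $m(N')<i\le m(N)$. Different stages use independent randomness. All signs and uniform variables not defined at any stage are chosen independently.

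*The signs.* Let $\mathbb F$ be the field with $N$ elements, $g$ a generator of its multiplicative group, and $\chi:\mathbb F\to\{-1,1\}$ a non-trivial additive character. With $Q=N-1$, define

$$\psi(x)=g^{\lfloor Q\log_2x\rfloor},\qquad x>0.$$

On the integers from $N/8$ to $N/4$ the exponent increases strictly, because $Q\log_2(1+1/j)\ge Q/j\ge1$. Its total increase is $Q$. So $\psi$ takes distinct non-zero values on $B$. If $\xi$ is uniform on $\mathbb F$, then

$$\sigma_j=\chi(\xi\psi(j)),\qquad j\in B,$$

are pairwise independent fair signs.

*The random numbers.* Each level set of $\psi$ in $(1/2,1)$ has length at most $(\log2)/Q\le1/N$. Hence there is a measurable $\Psi:(0,1)\to\mathbb F$ that agrees with $\psi$ on $(1/2,1)$ and whose level sets all have measure $1/N$.

Take the smallest field of characteristic 2 with more than $m(N)$ elements. Choose distinct non-zero elements $x_i$ in it, one for each label of the stage, and set $z_i=(x_i,x_i^3,\dots,x_i^{2h-1})$. These vectors lie in a binary vector space $\mathbb V$ with $|\mathbb V|\le(2m(N))^h$. Any $2h$ of them are linearly independent over $\mathbb F_2$. For a vanishing sum would, by squaring, make the first $2h$ power sums of the corresponding $x_i$ vanish, which the Vandermonde determinant forbids. It follows that any $2h+1$ of the vectors $(1,z_i)$ are linearly independent.

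Let $L:\mathbb V\to\mathbb F$ be a uniformly random $\mathbb F_2$-linear map, and let $\omega$ be uniform on $\mathbb F$, with $L,\omega,\xi$ independent. The variables $\omega+Lz_i$ are uniform and $(2h+1)$-wise independent. Given them, choose the $U_i$ independently and uniformly in $\Psi^{-1}(\omega+Lz_i)$. Since $2h+1\ge k$, this defines $U\in\mathcal U_k$.

For $\zeta\in\mathbb F\setminus\{0\}$, let $E_\zeta$ be the event that $\chi(\zeta Lz)=1$ for all $z\in\mathbb V$. Two distinct non-zero binary linear functionals are linearly independent, so

$$P(E_\zeta)=|\mathbb V|^{-1},\qquad P(E_\zeta\cap E_{\zeta'})=|\mathbb V|^{-2}\quad(\zeta\ne\zeta'). \tag{2.11}$$

Given $E_\zeta$, the map $L$ is uniform among the linear maps into $\{y:\chi(\zeta y)=1\}$, and $\tau=\chi(\zeta\omega)$ is a fair sign. Given both $E_\zeta$ and $\tau$, the $U_i$ of the stage are therefore pairwise independent with density

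$$1+\tau\chi(\zeta\Psi(u)). \tag{2.12}$$

*Matching the phases.* For $3N/16<n\le N/4$ and $2/3<u<1$, we have $\lceil nu\rceil\in B$ and $0\le Q\log_2(\lceil nu\rceil/(nu))<12$. Hence

$$\psi(\lceil nu\rceil)=g^s\psi(n)\Psi(u)\quad\text{for some }s\in\{0,\dots,13\}.$$

For each such $n$, one value of $s$ works on a set of $u$ of measure at least $1/42$. The same value serves for a set $\mathcal N$ of at least $N/224$ values of $n$. Fix that $s$. The elements $a_n=g^s\psi(n)$, $n\in\mathcal N$, are distinct and non-zero.

From now on condition on the $\sigma_j$ with $j\le N/8$ and on the $U_i$ with $i\le m(N')$. For $n\in\mathcal N$, put

$$I_n(\xi)=\int_0^1\sigma_{\lceil nu\rceil}\,\chi(a_n\xi\Psi(u))\,du.$$

If $\lceil nu\rceil\in B$, the mean of the integrand over $\xi$ is the indicator that $\psi(\lceil nu\rceil)=a_n\Psi(u)$. Otherwise the mean is zero unless $\Psi(u)=0$. Thus $EI_n(\xi)\ge1/42-1/N\ge1/50$ for large $N$. As $I_n\le1$, we get $P\{I_n(\xi)\ge1/100\}\ge1/100$. Averaging over $n$, we find that with probability at least $1/200-1/N$ we have $\xi\ne0$ and

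$$\mathcal N(\xi):=\{n\in\mathcal N:I_n(\xi)\ge1/100\}\quad\text{has at least }|\mathcal N|/200\text{ elements.}$$

Fix such a $\xi$. For $n\in\mathcal N(\xi)$, let $H_n$ be the event that $E_{a_n\xi}$ occurs and the average of $\sigma_{\lceil nU_i\rceil}$ over $m(N')<i\le m(n)$ has modulus at least $1/200$. By (2.12), given $E_{a_n\xi}$ and $\tau$, this average has mean

$$\frac1n\sum_{j\le n}\sigma_j+\tau I_n(\xi)$$

and variance $O(1/m(N))$. For at least one value of $\tau$ the mean has modulus at least $1/100$. Chebyshev's inequality and (2.11) give, for large $N$,

$$\frac1{4|\mathbb V|}\le P(H_n)\le\frac1{|\mathbb V|},\qquad P(H_n\cap H_{n'})\le\frac1{|\mathbb V|^2}\quad(n\ne n').$$

With $x=|\mathcal N(\xi)|/|\mathbb V|\ge cN/m(N)^h$, the second moment inequality yields

$$P\Big(\bigcup_nH_n\Big)\ge\frac{(x/4)^2}{x+x^2}\ge c\min\{1,N/m(N)^h\}.$$

On $H_n$, (2.9) gives $|\sum_jw_n(j)\sigma_j|\ge1/400$. So, whatever happened before stage $N$, this inequality holds for some $n\in B$ with conditional probability at least $c\min\{1,N/m(N)^h\}$. Now (2.10) and Lévy's conditional Borel–Cantelli lemma prove (2.8). $\square$

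**Proof of Theorem 3(i) and (ii).** Here $b(n)=n^{1-1/k}$. Theorem 1 gives (i) for independent data, and hence also necessity for pairwise independent data. Theorem 2 gives (ii).

It remains to prove sufficiency for pairwise independent data when $k\ge4$. Put $p=k/(k-1)$, and assume that $X\ge0$ and $E(X^p)<\infty$. By Etemadi's theorem, $A=\sup_nn^{-1}\sum_{j\le n}X_j^p$ is finite. By the Borel–Cantelli lemma, $\max_{j\le n}X_j\le n^{1/p}$ for large $n$.

For a power of two $y\in[1,n^{1/p}]$, let $S=S(n,y)$ count the $j\le n$ with $y<X_j\le2y$, and let $T=T(n,y)$ count the draws falling on these indices. Given the data, $T$ is of type $(n,S)$. Writing $z=y/n^{1/p}$, we have $S\le Az^{-p}$ and $(y/n)^k=z^k/n$.

Since $h\ge2$, the equation $2k\eta=k-p(k-h)$ defines some $\eta>0$. By Lemma 1(a),

$$P\{T>2(S+k)+\varepsilon z^\eta n/y\mid X_1,X_2,\dots\}\le\frac{CS^{k-h}z^{k-k\eta}}{\varepsilon^kn}\le\frac{CA^{k-h-1}}{\varepsilon^k}\,Sz^p\,\frac{z^{k\eta}}n.$$

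Now $E(Sz^p)=y^pP\{y<X\le2y\}$ is summable over $y$, and $\sum_{n\ge y^p}z^{k\eta}/n\le C$. The bounds therefore have an almost surely finite sum over all $(n,y)$. For every fixed power of two $y_0$ it follows that, almost surely,

$$\limsup_n\sum_jw_n(j)X_jI\{X_j>y_0\}\le\limsup_n\sum_{y_0\le y\le n^{1/p}}\frac{2yT(n,y)}n\le4E(XI\{X>y_0\})+C\varepsilon.$$

The bounded variables $X_jI\{X_j\le y_0\}$ obey the strong law by Theorem 2. Letting $\varepsilon\to0$ and $y_0\to\infty$ gives (1.2). $\square$

**Proof of Theorem 3(iii) and Corollary (iv).** For $m(n)=n$, the necessity of $E(X^2)<\infty$ is (1.5). In both sufficiency statements (1.3) follows from integrability, so only (1.4) is at issue. With $\ell_r=\max\{1,m(2^r)/2^r\}$,

$$D(2^r)=\sup_{0<y\le2^r\ell_r}\frac y{2^r\ell_r}\min\{1,2^rP\{X^2>y\}\}. \tag{2.13}$$

Let $\alpha_i=2^iP\{X^2>2^i\}$, $i\ge0$, so that $\sum\alpha_i<\infty$ when $E(X^2)<\infty$. In (2.13), the values $y\le2^r/r^2$ contribute at most $r^{-2}$. Any other $y\in(2^i,2^{i+1}]$ contributes at most $2\alpha_i/\ell_r$, and then

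$$r-2\log_2r-1<i<r+\log_2\ell_r.$$

If $i\ge r$, this gives $1/\ell_r\le2^{r-i}$. A given $i$ occurs for only $O(\log(i+2))$ values $r>i$. Hence

$$\sum_rD(2^r)\le C+C\sum_i\alpha_i\Big(1+\frac{\log(i+2)}{\inf_{r>i}\ell_r}\Big).$$

This is finite if $E(X^2\log\log(3+|X|))<\infty$. It is also finite if $E(X^2)<\infty$ and $\ell_r\ge c\log r$. Both sufficiency statements follow.

For the counterexamples, put $\ell_R^*=\max_{r\le2R}\ell_r$, and take $f\equiv1$ in the case of the Corollary. In either case $f(2^R)\ell_R^*=o(\log R)$. For large $R$, let

$$d=\lfloor\tfrac12\log_2R\rfloor,\qquad M=\lceil2^d\ell_R^*/d\rceil,$$

so that $Md\le R$. Give $X$ an atom of mass $2^{-i-d}$ at $2^{i/2}$ for each $i=R,R+d,\dots,R+(M-1)d$.

For $i\le r<i+d$, letting $y\uparrow2^i$ in (2.13) gives $D(2^r)\ge2^{-d}/\ell_R^*$. These $Md$ values of $r$ contribute at least 1 to the series (1.4). The same atoms contribute at most

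$$M2^{-d}f(2^R)\le2\ell_R^*f(2^R)/d=o(1)$$

to $E(X^2f(|X|))$. Use them for a sufficiently rapidly increasing sequence of $R$, and put the remaining mass at zero. Then $E(X^2f(|X|))<\infty$, while (1.4) fails. $\square$

**Proof of Corollary (i)–(iii).** Part (ii) is contained in Theorem 2.

If $a(\cdot)$ is regularly varying with positive index, then $\sum_nP\{|X|>a(n)\}<\infty$ for all $X$ with $E|X|^p<\infty$ exactly when $\liminf a(n)/n^{1/p}>0$. One direction is clear. For the other, choose rapidly increasing $N_i$ with $\sum a(N_i)^p/N_i<\infty$, put mass $1/N_i$ at $2a(N_i)$ and the rest at zero, and use (2.1).

For $p>2$, Markov's inequality in (2.13) gives $D(N)\le CN^{2/p-1}$. So (1.4) holds automatically, and the observation with $a=m$ proves (iii).

For $p<2$, apply the observation to (1.5), where $b(n)^2=\max\{n,m(n)\}$. This proves necessity in (i). Conversely, let $m(n)\ge cn^{2/p}$ and let the data be pairwise independent. Then

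$$\sum_nE\big((\mu_n-\bar X_n)^2\mid X_1,X_2,\dots\big)\le\sum_n\frac1{nm(n)}\sum_{j\le n}X_j^2\le C\sum_j\frac{X_j^2}{j^{2/p}}.$$

The last series converges almost surely, since $|X_j|\le j^{1/p}$ eventually and $\sum_jj^{-2/p}E(X^2I\{|X|\le j^{1/p}\})\le CE|X|^p$. Thus $\mu_n-\bar X_n\to0$ almost surely, and Etemadi's theorem gives (1.2). $\square$

## References

Alon, N., L. Babai and A. Itai (1986), A fast and simple randomized parallel algorithm for the maximal independent set problem, *J. Algorithms* **7**, 567–583.

Arenal-Gutiérrez, E., C. Matrán and J.A. Cuesta-Albertos (1996), On the unconditional strong law of large numbers for the bootstrap mean, *Statist. Probab. Lett.* **27**, 49–60.

Athreya, K.B. (1983), Strong law for the bootstrap, *Statist. Probab. Lett.* **1**, 147–150.

Benjamini, I., O. Gurel-Gurevich and R. Peled (2012), On $k$-wise independent distributions and Boolean functions, arXiv:1201.3261.

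Chen, P., T. Zhang and S.H. Sung (2019), Strong laws for randomly weighted sums of random variables and applications in the bootstrap and random design regression, *Statist. Sinica* **29**, 1739–1749.

Csörgő, S. (1992), On the law of large numbers for the bootstrap mean, *Statist. Probab. Lett.* **14**, 1–7.

Csörgő, S. and A. Rosalsky (2003), A survey of limit laws for bootstrapped sums, *Int. J. Math. Math. Sci.* **2003**, 2835–2861.

Csörgő, S. and W.B. Wu (2000), Random graphs and the strong convergence of bootstrap means, *Combin. Probab. Comput.* **9**, 315–347.

Cuzick, J. (1995), A strong law for weighted sums of i.i.d. random variables, *J. Theoret. Probab.* **8**, 625–641.

Etemadi, N. (1981), An elementary proof of the strong law of large numbers, *Z. Wahrsch. Verw. Gebiete* **55**, 119–122.

Golomb, S.W. (1967), *Shift Register Sequences* (Holden-Day, San Francisco).

Knudsen, M.B.T. and M. Stöckel (2015), Quicksort, largest bucket, and min-wise hashing with limited independence, in: *Algorithms – ESA 2015* (Springer, Berlin).

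Peled, R., A. Yadin and A. Yehudayoff (2011), The maximal probability that $k$-wise independent bits are all 1, *Random Structures Algorithms* **38**, 502–525.

Prékopa, A. (1988), Boole–Bonferroni inequalities and linear programming, *Oper. Res.* **36**, 145–162.

Spencer, N.A. and J.W. Miller (2022), Strong uniform laws of large numbers for bootstrap means and other randomly weighted sums, arXiv:2209.04083.
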